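\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Nb}{\mathscr{N}}
\newcommand{\F}{\mathrm{F}}

\title{Neighborhood Recovery in Functional Graphical Models\\ via a Single Covariance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional graphical model records the conditional independences among a collection of random functions. Zhao, Zhai, Wang and Kolar estimate its neighborhoods by a thresholded group lasso on basis scores, and their main theorem is a finite-sample guarantee of exact recovery. We show that this theorem is false as printed. In a three-node model satisfying all of its hypotheses, recovery fails with probability at least one half, however large the sample and whatever the tuning. We make three corrections, show by example that none can be omitted, and give a short, self-contained proof of the corrected theorem. The proof treats the regression residual as one more node, so that a single covariance inequality controls the noise, the truncation bias and the design. That inequality follows from the chi-squared moment generating function and Markov's inequality. The argument removes a factor $M^4$ from the sample size, where $M$ is the number of basis functions, and it extends to estimated bases in a few lines.
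\end{abstract}

\section{Introduction}

In brain imaging and many other fields, each subject contributes a collection of curves, and one wishes to know which curves are directly related. A functional graphical model answers this question with a graph: two nodes are joined when their curves remain dependent given all the others.

\citet{zhao2024} estimate this graph one node at a time. They project every curve onto $M$ basis functions, regress the scores of one node on the remaining scores with a group lasso penalty, and threshold the coefficients. Their main result, Theorem~2 (``Neighborhood Recovery with Prior Fixed Basis''), bounds the estimation error and concludes that the neighborhood is recovered exactly. The difficulty is that truncation leaves a residual that is correlated with the regressors.

Our aim is a simple proof of this result. The printed statement cannot be proved, because it is false (Proposition~\ref{prop:counter}). We prove it after three corrections.
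\begin{enumerate}
\item The bounds must be divided by the eigenvalue of the design, and not by its square root.
\item This eigenvalue must be a restricted eigenvalue, which also involves the non-neighbors.
\item The penalty must include the truncation bias.
\end{enumerate}
Each correction is needed even when the other two have been made.

The new proof is simpler in three ways. First, it needs one probabilistic estimate. The original argument splits the residual, for each regressor, into an independent part and a dependent part, bounds them separately, and then treats the Gram matrix. But the fluctuations of a Gaussian sample cross-covariance can be bounded using only the two marginal covariances. We can therefore regard the residual as node $0$ and apply one inequality to every pair of nodes. Second, the proof is elementary. The original passes through six lemmas and imports a singular value bound for Gaussian matrices, log-concave concentration, the Sudakov--Fernique inequality, a sub-Weibull covariance bound, and the theory of \citet{negahban2012}. We use none of these, and we prove our two lemmas in full. Third, we measure each $M\times M$ block in Frobenius norm. This avoids vectorization and entrywise bounds, which are the source of the factor $M^4$ in the original sample size.

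\subsection{Related Work}

Neighborhood selection with the lasso is due to \citet{meinshausen2006}. For functional data, \citet{qiao2019} and \citet{waghmare2023} analyzed versions of the graphical lasso, and \citet{solea2022} analyzed an additive neighborhood regression. These papers study other estimators, under irrepresentability conditions. We know of no second proof, and no earlier correction, of the theorem of \citet{zhao2024}.

Our deterministic step, Lemma~\ref{lem:lasso}, is the standard cone argument of \citet{bickel2009} and \citet{lounici2011}, with the passage from the population to the sample Gram matrix as in \citet{vandegeer2009}. The closest earlier analysis is that of \citet{fang2020}. They prove Hilbert--Schmidt concentration for cross-covariance functions, and verify restricted eigenvalue and deviation conditions for a functional regression on principal component scores.

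Our probabilistic step, Lemma~\ref{lem:cov}, is a cross-covariance analogue of a Frobenius norm bound of \citet{puchkin2023}. \citet{chen2026} treat cross-covariances in operator norm, and point out that the marginals govern the size of the fluctuations. The proof of Lemma~\ref{lem:cov} combines Gaussian averaging of a moment generating function \citep{hsu2012} with the shifted and truncated Gaussian measure used by \citet{zhivotovskiy2024}, who builds on work of Catoni. These techniques are not new. Our contributions are the counterexamples, the corrected statement, and its reduction to this one inequality.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_\F$ is the Frobenius norm and $\|\cdot\|_2$ is the operator norm. For a family of matrices $B=(B_k)$ and an index set $S$, put
\[
\|B\|_\F^2=\sum_k\|B_k\|_\F^2,\qquad \|B\|_S=\sum_{k\in S}\|B_k\|_\F .
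\]
The operator $g\otimes h$ maps $f$ to $\langle h,f\rangle g$. The symbol $\lesssim$ hides a constant that depends only on the moment bound $\sigma$ of Assumption~\ref{as:moment}. The condition $n\ge\tilde O(a)$ means that $n$ exceeds $a$ times a sufficiently large constant of this kind and a power of $\log(2n)$. The second power suffices in our results.

\subsection{Outline of the Paper}

Section~\ref{sec:method} recalls the model and the estimator. Section~\ref{sec:theory} states the counterexamples and the corrected guarantees, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{sec:proofs}, and the two lemmas are in Appendix~\ref{sec:lemmas}. The complete proof of the main theorem consists of Appendices~\ref{sec:proof-fixed} and~\ref{sec:lemmas}.

\section{Methodology}\label{sec:method}

The model and the estimator in this section are those of \citet{zhao2024}, in lighter notation.

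\subsection{Functional Graphical Model}

Let $\mathbb H$ be a closed subspace of $\mathcal L^2(\mathcal T)$ for an interval $\mathcal T$. We observe $n$ independent copies of a centered Gaussian element $(g_1,\dots,g_p)$ of $\mathbb H^p$, where $p\ge2$. The edge set $E$ consists of the pairs that are conditionally dependent given the other coordinates.

\begin{assump}\label{as:hs}
For each $j$ there are Hilbert--Schmidt operators $\mathscr B_{jk}$ on $\mathbb H$ such that $\E[g_j\mid g_k,\,k\ne j]=\sum_{k\ne j}\mathscr B_{jk}g_k$.
\end{assump}

Like \citet{zhao2024}, we identify the neighborhood of node $j$ with $\{k:\mathscr B_{jk}\neq0\}$. We fix $j=p$, drop this index, and call the neighborhood $\Nb$. Its size is $s$. The error $e=g_p-\sum_k\mathscr B_kg_k$ is uncorrelated with $g_1,\dots,g_{p-1}$.

\subsection{Vector-on-Vector Regression}

Fix an orthonormal basis $\{\phi_m\}$ of $\mathbb H$, and let $Pg=(\langle g,\phi_m\rangle)_{m\in[M]}$. Put $y=Pg_p$. For $k\in[p-1]$, put $x_k=Pg_k$ and $B_k^*=P\mathscr B_kP^*$. We give the residual the index $0$:
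\begin{equation}\label{eq:residual}
x_0=y-\sum_{k=1}^{p-1}B_k^*x_k=w+r,\qquad w=Pe,\qquad r=\sum_{k\in\Nb}P\mathscr B_k(I-P^*P)g_k .
\end{equation}
Here $w$ is the noise and $r$ is the truncation bias. With a subscript $i$ for the $i$th observation, the estimator is
\begin{equation}\label{eq:lasso}
\hat B\in\arg\min_B\ \frac1{2n}\sum_{i=1}^n\Big\|y_i-\sum_{k=1}^{p-1}B_kx_{ik}\Big\|^2+\lambda_n\sum_{k=1}^{p-1}\|B_k\|_\F,
\qquad \hat\Nb=\{k:\|\hat B_k\|_\F>\epsilon_n\},
\end{equation}
where $\lambda_n>0$. The estimated edge set $\hat E$ joins two nodes if each selects the other (AND rule), or if at least one does (OR rule).

\section{Theoretical Properties}\label{sec:theory}

For $0\le k,l\le p-1$, let $\Sigma_{kl}=\E x_kx_l^\top$ and $\hat\Sigma_{kl}=n^{-1}\sum_ix_{ik}x_{il}^\top$. Since $w$ is uncorrelated with $r$ and with the regressors, the quantities used by \citet{zhao2024} can be written as
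\begin{gather*}
\omega=\max_{k\ge1}\|\Sigma_{0k}\|_\F,\qquad
\tau=\min_{k\in\Nb}\|B_k^*\|_\F,\qquad
\kappa=\text{smallest eigenvalue of }(\Sigma_{kl})_{k,l\in\Nb},\\
\Xi_1=\max_{k\ge1}\|\Sigma_{00}-\Sigma_{0k}\Sigma_{kk}^{-1}\Sigma_{k0}\|_2,\qquad
\Xi_2=\max_{k\ge1}\|\Sigma_{kk}\|_2,\qquad
\Xi_3=\max_{k\ge1}\tr\Sigma_{kk}.
\end{gather*}
All of them depend on $M$, and a pseudoinverse is used if $\Sigma_{kk}$ is singular. Fix $\delta\in(0,1]$. The theorem of \citet{zhao2024} uses a penalty level that their main text specifies up to $\tilde O(\cdot)$ and their appendix makes explicit:
\begin{equation}\label{eq:lambda}
\tilde\lambda=2\mathcal C\sqrt{\Xi_1}\,\frac{M+2\sqrt L}{\sqrt n}
+2\omega M\Big(7\sqrt{\frac{3\ell}{n}}+\frac{8c\,\ell\log(2n)}{3n}\Big).
\end{equation}
Here $c>0$ is a universal constant, and
\[
L=\log\frac{4(p-1)}\delta,\quad \ell=\log\frac{6(p-1)M^2}\delta,\quad
\mathcal C=\sqrt{\Xi_2}\Big(1+\sqrt{\frac2n\log\frac{p-1}\delta}\Big)+\sqrt{\frac{\Xi_3}n}.
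\]
We leave aside the noiseless case $x_0=0$, in which $\tilde\lambda$ vanishes. We also take $s\ge1$; isolated nodes are covered at the end of Appendix~\ref{sec:proof-fixed}.

\begin{assump}\label{as:moment}
We have $\E\|g_k\|^2\le\sigma$ for every $k\in[p]$.
\end{assump}

\subsection{The Original Statement}\label{sec:original}

Besides Assumptions~\ref{as:hs} and~\ref{as:moment}, \citet{zhao2024} assume that $\kappa>0$ for all $M$, and that $24\sqrt s\,\omega/(\sqrt\kappa\,\tau)$ is non-increasing in $M$ with a limit below $1$. Let $M^*$ be the first $M$ at which this ratio is below $1$, and let $\nu_0=\tau-24\sqrt s\,\omega/\sqrt\kappa$. Their Theorem~2 takes $M\ge M^*$,
\begin{gather}
\lambda_n=\tilde\lambda,\qquad
\epsilon_n=\frac{6\sqrt s\,\tilde\lambda+12\sqrt s\,\omega}{\sqrt\kappa},\label{eq:orig-tuning}\\
n\ge\tilde O\Big(\max\Big\{\frac{M^4s^2\log(p^2M^2/\delta)}{\kappa^2},\
\frac{s\max\{M^2,\log(p/\delta),M^2\omega^2\log(M^2p/\delta)\}}{\kappa\nu_0^2}\Big\}\Big).\label{eq:orig-n}
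\end{gather}
It asserts that $\|\hat B-B^*\|_\F\le\epsilon_n$ and $\hat\Nb=\Nb$ with probability at least $1-\delta$.

The quantity that governs the estimator is instead the restricted eigenvalue
\begin{equation}\label{eq:mu}
\mu=\min\Big\{\E\Big\|\sum_{k=1}^{p-1}\Delta_kx_k\Big\|^2:\
\Delta_k\in\mathbb R^{M\times M},\ \|\Delta\|_\F=1,\ \|\Delta\|_{\Nb^c}\le3\|\Delta\|_\Nb\Big\}.
\end{equation}
It is at least the smallest eigenvalue of $\Sigma^X=(\Sigma_{kl})_{k,l\ge1}$. Taking $\Delta$ supported on $\Nb$ shows that $\mu\le\kappa\le\sigma$.

\begin{proposition}[Counterexamples]\label{prop:counter}
Each of the following occurs in an infinite-dimensional model that satisfies all the assumptions of \citet{zhao2024} listed above, with $\Nb=\{1\}$, $M=M^*=1$ and $\tau=1$.
\begin{enumerate}
\item[(a)] We have $p=3$ and $\mu=\kappa=\omega$. For every $n\ge2$ and all values of $\lambda_n$ and $\epsilon_n$, $\Pp\{\hat\Nb=\Nb\}\le1/2$.
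\item[(b)] We have $p=3$, $\kappa=1$ and $\omega=0$, and $\mu>0$ is as small as we wish. If $\lambda_n\to0$ and $\liminf\sqrt n\lambda_n>0$, then $\liminf\Pp\{\hat B_2\ge\lambda_n/(12\mu)\}\ge1/2$.
\item[(c)] We have $\kappa=1$, $\mu\ge1/3$ and $\omega=1/100$. If $\lambda_n\to0$, then $\hat B_2\to-1$ almost surely.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proof-counter}.
\end{proof}

In each part the model is fixed and the failure persists as $n\to\infty$, so no reading of the constants in~\eqref{eq:orig-n} rescues the statement. Each part also points to one step of the original proof.

Part (a) shows that the square root must go, even if $\kappa$ is replaced by $\mu$ and the penalty is changed. Lemma~4 of \citet{zhao2024} obtains $1/\sqrt\kappa$ from a result whose bound is inversely proportional to the curvature itself.

Part (b) shows that no power of $\kappa$ can stand in for $\mu$. For $\mu<1/72$, the threshold $6\lambda_n$ in~\eqref{eq:orig-tuning} admits node $2$. Their Lemma~7 bounds the minimum~\eqref{eq:mu} from below by a minimum over a subspace of the cone, and that inequality holds in the other direction.

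Part (c) shows that the penalty must contain $\omega$. The threshold in~\eqref{eq:orig-tuning} tends to at most $0.36$, even with $\mu$ in place of $\sqrt\kappa$, so node $2$ is again admitted. The leading term $\omega$ is present in their Lemma~2 but is dropped in their Lemma~3.

\subsection{Prior Fixed Function Basis}

The corrected assumptions replace $\sqrt\kappa$ by $\mu$. They are needed only at the value of $M$ in use, and no monotonicity is required.

\begin{assump}\label{as:re}
The restricted eigenvalue $\mu$ is positive.
\end{assump}

\begin{assump}[Signal Strength]\label{as:signal}
The margin $\nu=\tau-24\sqrt s\,\omega/\mu$ is positive.
\end{assump}

The model in Proposition~\ref{prop:counter}(a) has $\tau=\omega/\mu$. Thus, for $s=1$, Assumption~\ref{as:signal} is sharp up to its numerical constant.

\begin{theorem}[Corrected Neighborhood Recovery, Fixed Basis]\label{thm:fixed}
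Let Assumptions~\ref{as:hs}--\ref{as:signal} hold, and take
\begin{gather}
\lambda_n=3(\tilde\lambda+2\omega),\qquad
\epsilon_n=\frac{6\sqrt s\,\tilde\lambda+12\sqrt s\,\omega}{\mu},\notag\\
n\ge\tilde O\Big(\max\Big\{\frac{s^2\log(p^2M^2/\delta)}{\mu^2},\
\frac{s\max\{M^2,\log(p/\delta),M^2\omega^2\log(M^2p/\delta)\}}{\mu^2\nu^2}\Big\}\Big).\label{eq:n}
\end{gather}
Then, with probability at least $1-\delta$, every solution of~\eqref{eq:lasso} satisfies $\|\hat B-B^*\|_\F\le\epsilon_n$ and $\hat\Nb=\Nb$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof-fixed}.
\end{proof}

Apart from the three corrections, Theorem~\ref{thm:fixed} differs from \eqref{eq:orig-tuning}--\eqref{eq:orig-n} in two places. The factor $M^4$ has disappeared. The penalty also carries a factor $3$, which we do not claim is necessary. This factor lies within the $\tilde O(\cdot)$ specification of $\tilde\lambda$, and the error bound keeps the original constants $6$ and $12$.

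A union bound over the nodes gives the whole graph.

\begin{corollary}[Graph Recovery]
If the conditions of Theorem~\ref{thm:fixed} hold at every node with $\delta/p$ in place of $\delta$, then $\Pp\{\hat E=E\}\ge1-\delta$ under both the AND rule and the OR rule.
\end{corollary}

\subsection{Data-Dependent Function Basis}

Now let the scores in~\eqref{eq:lasso} be computed from orthonormal functions $\hat\phi_1,\dots,\hat\phi_M$, which may depend on the sample in any way. All population quantities still refer to $\{\phi_m\}$. Proposition~\ref{prop:counter}(a) with $\hat\phi_m=\phi_m$ also refutes Theorem~3 of \citet{zhao2024}, which concerns this setting. The same two lemmas give a replacement, with a simpler penalty.

\begin{assump}\label{as:basis}
With probability at least $1-\delta$, $\sum_{m\le M}\|\hat\phi_m-\phi_m\|^2\le d_n^2$.
\end{assump}

Assumption~5 of \citet{zhao2024} implies this with $d_n^2=d_{j0}^2\log(c_2/\delta)/(c_1n)$, in their notation. Put
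\begin{equation}\label{eq:eta}
t=\log(2p^2/\delta),\qquad \eta=6\sigma\sqrt{t/n},\qquad b=1+\sum_{k\in\Nb}\|B_k^*\|_2 .
\end{equation}

\begin{theorem}[Corrected Neighborhood Recovery, Estimated Basis]\label{thm:est}
Let Assumptions~\ref{as:hs}--\ref{as:basis} hold, and let $n$ be so large that
\[
\eta+4\sigma d_n\le\frac{\mu}{64s},\qquad \eta+4\sigma bd_n\le\frac{\mu\nu}{16\sqrt s}.
\]
Take $\lambda_n=2(\omega+\eta+4\sigma bd_n)$ and $\epsilon_n=2\sqrt s\,\lambda_n/\mu$. Then, with probability at least $1-3\delta$, $\|\hat B-B^*\|_\F\le\epsilon_n$ and $\hat\Nb=\Nb$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof-est}.
\end{proof}

For a fixed basis we have $d_n=0$, and a sample size of order $\mu^{-2}\max\{s^2,s/\nu^2\}\log(p/\delta)$ is enough. With this tuning, $M$ affects the sample size only through $\mu$ and $\nu$.

\section{Conclusion}\label{sec:conclusion}

The estimator of \citet{zhao2024} recovers the graph once the eigenvalue, its power and the penalty in their theorem are corrected. The correlation between the truncation bias and the regressors needs no separate probabilistic treatment. It moves the mean of a sample cross-covariance by at most $\omega$, and the penalty absorbs that amount. We have not tried to optimize the dependence on $s$ or the numerical constants.

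\begin{thebibliography}{99}

\bibitem[Bickel et~al.(2009)]{bickel2009}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37(4):1705--1732.

\bibitem[Chen and Sanz-Alonso(2026)]{chen2026}
Chen, J. and Sanz-Alonso, D. (2026). Concentration inequalities for sample cross-covariances. arXiv:2605.16733.

\bibitem[Fang et~al.(2020)]{fang2020}
Fang, Q., Guo, S., and Qiao, X. (2020). Finite sample theory for high-dimensional functional/scalar time series with applications. arXiv:2004.07781.

\bibitem[Hsu et~al.(2012)]{hsu2012}
Hsu, D., Kakade, S.~M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17(52):1--6.

\bibitem[Lounici et~al.(2011)]{lounici2011}
Lounici, K., Pontil, M., van~de Geer, S., and Tsybakov, A.~B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Annals of Statistics}, 39(4):2164--2204.

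\bibitem[Meinshausen and B\"uhlmann(2006)]{meinshausen2006}
Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. \emph{Annals of Statistics}, 34(3):1436--1462.

\bibitem[Negahban et~al.(2012)]{negahban2012}
Negahban, S.~N., Ravikumar, P., Wainwright, M.~J., and Yu, B. (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27(4):538--557.

\bibitem[Puchkin et~al.(2023)]{puchkin2023}
Puchkin, N., Noskov, F., and Spokoiny, V. (2023). Sharper dimension-free bounds on the Frobenius distance between sample covariance and its expectation. arXiv:2308.14739.

\bibitem[Qiao et~al.(2019)]{qiao2019}
Qiao, X., Guo, S., and James, G.~M. (2019). Functional graphical models. \emph{Journal of the American Statistical Association}, 114(525):211--222.

\bibitem[Solea and Dette(2022)]{solea2022}
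Solea, E. and Dette, H. (2022). Nonparametric and high-dimensional functional graphical models. \emph{Electronic Journal of Statistics}, 16(2):6175--6231.

\bibitem[van~de Geer and B\"uhlmann(2009)]{vandegeer2009}
van~de Geer, S. and B\"uhlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. \emph{Electronic Journal of Statistics}, 3:1360--1392.

\bibitem[Waghmare et~al.(2023)]{waghmare2023}
Waghmare, K.~G., Masak, T., and Panaretos, V.~M. (2023). The functional graphical lasso. arXiv:2306.02347.

\bibitem[Zhao et~al.(2024)]{zhao2024}
Zhao, B., Zhai, P.~S., Wang, Y.~S., and Kolar, M. (2024). High-dimensional functional graphical model structure learning via neighborhood selection approach. \emph{Electronic Journal of Statistics}, 18(1). Statements and numbering are taken from arXiv:2105.02487.

\bibitem[Zhivotovskiy(2024)]{zhivotovskiy2024}
Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electronic Journal of Probability}, 29. arXiv:2108.08198.

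\end{thebibliography}

\appendix

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{sec:proof-counter}

Let $w,Z',Z_1,Z_2,\dots$ be independent standard normal variables. In each part we build a nonsingular Gaussian vector $(x_1,\dots,x_{p-1},r)$ from $Z',Z_1,Z_2,\dots$, and set
\[
\langle g_k,\phi_1\rangle=x_k\quad(k<p),\qquad
\langle g_1,\phi_2\rangle=r,\qquad
\langle g_p,\phi_1\rangle=y=x_1+r+w .
\]
Every other score $\langle g_k,\phi_m\rangle$ is $N(0,4^{-m})$ and independent of everything else.

All regression operators then have finite rank, and $\kappa>0$ for every $M$. For node $p$ we have $\mathscr B_1=\phi_1\otimes(\phi_1+\phi_2)$ and $\mathscr B_k=0$ for $k>1$. Hence node $1$ is its only neighbor, and $\omega=0$ for $M\ge2$. At $M=1$ we have $\tau=1$ and $\omega=\max_k|\E rx_k|$. So the original assumptions hold with $M^*=1$ provided that $24\omega<\sqrt\kappa$ at $M=1$. This is true in each case below.

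\medskip\noindent
(a) Take $a=1/48$, $x_1=aZ_1$, $x_2=aZ_2$ and $r=x_2+Z'$. Then $\omega=\kappa=\mu=a^2$ and
\[
y=x_1+x_2+Z'+w .
\]
The law of $(x_1,x_2,y)$ is unchanged when $x_1$ and $x_2$ are exchanged. For $n\ge2$, the objective in~\eqref{eq:lasso} is almost surely strictly convex, so its minimizer is unique. The disjoint events $\hat\Nb=\{1\}$ and $\hat\Nb=\{2\}$ therefore have the same probability.

\medskip
For the other two parts, let $W=(\hat\Sigma_{0k})_{k\ge1}$ and $\hat\Sigma^X=(\hat\Sigma_{kl})_{k,l\ge1}$. For $n\ge p$, the optimality conditions for~\eqref{eq:lasso} read
\begin{equation}\label{eq:kkt}
\hat B-B^*=(\hat\Sigma^X)^{-1}(W-\lambda_nz),\qquad |z_k|\le1,\qquad z_k=\operatorname{sign}\hat B_k\ \text{ if }\hat B_k\ne0 .
\end{equation}
If $\lambda_n\to0$, the law of large numbers shows that $\hat B$ converges almost surely to the coefficient vector of $\E[y\mid x_1,\dots,x_{p-1}]$.

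\medskip\noindent
(b) Take $x_1=Z_1$, $x_2=2Z_1+hZ_2$ and $r=Z'$, where $0<h\le1$. Then $\kappa=1$ and $\omega=0$. The matrix $\Sigma^X$ has determinant $h^2$ and trace at most $6$, so $\mu\ge h^2/6$. Taking $\Delta$ proportional to $(2,-1)$ gives $\mu\le h^2/5$.

Since $\hat B\to(1,0)$, eventually $z_1=1$. The second row of $(\Sigma^X)^{-1}$ is $h^{-2}(-2,1)$, and $W=O_{\Pp}(n^{-1/2})=O_{\Pp}(\lambda_n)$. Thus~\eqref{eq:kkt} gives
\[
h^2\hat B_2/\lambda_n=(2-z_2)+(W_2-2W_1)/\lambda_n+o_{\Pp}(1).
\]
The first term is at least $1$. The variable $W_2-2W_1=hn^{-1}\sum_iZ_{i2}(Z_i'+w_i)$ is symmetric, so it is nonnegative with probability at least $1/2$. Hence $\liminf\Pp\{\hat B_2\ge\lambda_n/(2h^2)\}\ge1/2$, and $2h^2\le12\mu$.

\medskip\noindent
(c) Take $p=10^4+3$ and $\bar Z=\frac1{100}\sum_{k=3}^{p-1}Z_k$. Set
\[
x_2=Z_2+\bar Z,\qquad x_k=Z_k\quad(k\ne2),\qquad r=\bar Z-Z_2+Z'.
\]
Then $\kappa=1$, $\E rx_1=\E rx_2=0$, and $\E rx_k=1/100$ for $k\ge3$. The eigenvalues of $\Sigma^X$ are $1$ and those of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, so $\mu\ge(3-\sqrt5)/2>1/3$. Finally, $\E[y\mid x_1,\dots,x_{p-1}]=x_1-x_2+2\bar Z$, where $\bar Z$ is a combination of $x_3,\dots,x_{p-1}$. Hence $\hat B_2\to-1$. \qed

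\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:proof-fixed}

Let $t>1$ and $\eta$ be as in~\eqref{eq:eta}. Since $\mu\le\sigma$, the first term in~\eqref{eq:n} ensures that $\eta\le\mu/(64s)$ and $n\ge\max\{576t,\ell\}$.

\paragraph{One event.}
Clearly $\tr\Sigma_{kk}\le\sigma$ for $k\ge1$. The same holds for $k=0$. Indeed, let $f=\sum_kB_k^*x_k$. By~\eqref{eq:mu} and Assumption~\ref{as:signal},
\[
\E\|f\|^2\ge\mu\|B^*\|_\F^2\ge\mu\tau\|B^*\|_\Nb\ge2\omega\|B^*\|_\Nb\ge2|\E\langle f,x_0\rangle|,
\]
and so $\sigma\ge\E\|f+x_0\|^2\ge\E\|x_0\|^2$. Now apply Lemma~\ref{lem:cov} to the $p^2$ pairs $(x_k,x_l)$. With probability at least $1-\delta$, for all $0\le k,l\le p-1$,
\begin{equation}\label{eq:event}
\|\hat\Sigma_{kl}-\Sigma_{kl}\|_\F\le\frac3{\sqrt n}\Big(\sqrt{\tr\Sigma_{kk}\tr\Sigma_{ll}}+\sqrt{t\|\Sigma_{kk}\|_2\|\Sigma_{ll}\|_2}\Big)\le\eta .
\end{equation}
The rest of the proof is deterministic and takes place on this event.

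\paragraph{The error bound.}
Pick any $k\in\Nb$. Since $\Sigma_{kk}\succeq\mu I$, the positive semidefinite matrix $\Sigma_{0k}\Sigma_{kk}^{-1}\Sigma_{k0}$ has trace at most $\omega^2/\mu$. Therefore
\[
\|\Sigma_{00}\|_2\le\Xi_1+\omega^2/\mu,\qquad \tr\Sigma_{00}\le M\Xi_1+\omega^2/\mu .
\]
Insert these bounds in~\eqref{eq:event}. For every $l\ge1$,
\[
\|\hat\Sigma_{0l}\|_\F\le\omega+3\sqrt{\Xi_1\Xi_2}\,\frac{M+\sqrt t}{\sqrt n}+\frac{\omega\eta}{\sqrt{\mu\sigma}}
\le\frac32\tilde\lambda+2\omega\le\frac{\lambda_n}2,
\]
where we used $t\le2L$, $\mathcal C\ge\sqrt{\Xi_2}$ and $\eta\le\mu\le\sigma$. Lemma~\ref{lem:lasso} gives $\|\hat B-B^*\|_\F\le2\sqrt s\,\lambda_n/\mu=\epsilon_n$.

\paragraph{Thresholding.}
Because $\Xi_1,\Xi_2,\Xi_3\le\sigma$ and $n\ge\ell$, formula~\eqref{eq:lambda} gives
\[
\sqrt n\,\tilde\lambda\lesssim M+\sqrt L+\omega M\sqrt\ell\,\log(2n).
\]
The second term in~\eqref{eq:n} thus ensures that $12\sqrt s\,\tilde\lambda/\mu<\nu$, which is the same as $2\epsilon_n<\tau$. Hence $\|\hat B_k\|_\F\le\epsilon_n$ for $k\notin\Nb$, and $\|\hat B_k\|_\F\ge\tau-\epsilon_n>\epsilon_n$ for $k\in\Nb$. \qed

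\medskip
If $s=0$, then $\omega=0$ and $\Xi_1=\|\Sigma_{00}\|_2$. For $n\ge576t$, the event~\eqref{eq:event} again gives $\|\hat\Sigma_{0l}\|_\F\le\lambda_n/2$. Inequality~\eqref{eq:basic} below then forces $\hat B=0$, so an isolated node is recovered with $\epsilon_n=0$.

\subsection{Proof of Theorem~\ref{thm:est}}\label{sec:proof-est}

The first condition on $n$ implies that $n\ge576t$ and $\eta\le\sigma$. Let $\hat K_{kl}=n^{-1}\sum_ig_{ik}\otimes g_{il}$, whose mean has Hilbert--Schmidt norm at most $\sigma$. Apply Lemma~\ref{lem:cov} to the first $m$ scores and let $m\to\infty$. The norm of the deviation increases with $m$, so with probability at least $1-\delta$ we have $\|\hat K_{kl}\|_{\mathrm{HS}}\le\sigma+\eta\le2\sigma$ for all $k,l\in[p]$. We work on the intersection of this event, the event~\eqref{eq:event}, and the event in Assumption~\ref{as:basis}.

Let $\hat P$ be the score map of the estimated basis. Both $P$ and $\hat P$ have norm $1$, and $\|\hat P-P\|_2\le d_n$. Therefore
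\[
\|\hat P\hat K_{kl}\hat P^*-P\hat K_{kl}P^*\|_\F\le4\sigma d_n .
\]
So replacing $P$ by $\hat P$, with $B^*$ held fixed, moves each Gram block by at most $4\sigma d_n$. It moves each residual block $\hat\Sigma_{0l}=P\hat K_{pl}P^*-\sum_kB_k^*P\hat K_{kl}P^*$ by at most $4\sigma bd_n$. By~\eqref{eq:event}, Lemma~\ref{lem:lasso} applies to the estimated scores and gives the error bound. Finally, $2\epsilon_n\le8\sqrt s\,\omega/\mu+\nu/2<\tau$, so thresholding recovers $\Nb$ as before. \qed

\section{Useful Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:cov}
Let $(u_i,v_i)$, $i\in[n]$, be independent copies of a centered, jointly Gaussian pair of vectors $(u,v)$ with marginal covariances $A$ and $C$. Let $t>0$ and $n\ge576t$. With probability at least $1-2e^{-t}$,
\[
\Big\|\frac1n\sum_{i=1}^nu_iv_i^\top-\E uv^\top\Big\|_\F\le\frac{3R}{\sqrt n},\qquad
R=\sqrt{\tr A\,\tr C}+\sqrt{t\|A\|_2\|C\|_2}.
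\]
\end{lemma}

\begin{proof}
We may assume that $R>0$. Put $D=n^{-1/2}\sum_i(u_iv_i^\top-\E uv^\top)$ and $\theta=\sqrt{8t}/(3R)$, and define the seminorm $N(V)=\|A^{1/2}VC^{1/2}\|_\F$.

First fix a matrix $V$. Write $u=Sz$ and $v=Tz$ with $z$ standard normal. Then $u^\top Vv=z^\top Qz$, where $Q$ is the symmetric part of $S^\top VT$, and $\|Q\|_\F\le N(V)$. Diagonalizing $Q$ gives $\langle V,D\rangle=\sum_m\gamma_m(\zeta_m^2-1)$ with independent standard normal $\zeta_m$, where $\sum_m\gamma_m^2\le N(V)^2$ and $|\gamma_m|\le N(V)/\sqrt n$. For $|\gamma|\le1/18$,
\[
\log\E e^{\gamma(\zeta^2-1)}=-\gamma-\tfrac12\log(1-2\gamma)\le\frac{\gamma^2}{1-2|\gamma|}\le\tfrac98\gamma^2 .
\]
If $N(V)\le\sqrt2R$, then $\theta N(V)\le4\sqrt t/3\le\sqrt n/18$, and so $\E e^{\theta\langle V,D\rangle}\le e^{2t}$.

Now average over $V$. Let $G$ have independent standard normal entries and be independent of the sample. By Fubini's theorem,
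\[
Y=\E_G\big[e^{\theta\langle G,D\rangle}\mathbf 1\{N(G)\le\sqrt2R\}\big]\qquad\text{satisfies}\qquad \E Y\le e^{2t}.
\]
The set $K=\{V:N(V)^2\le2\tr A\tr C\}$ is symmetric. Since $\E N(G)^2=\tr A\tr C$, Markov's inequality gives $\Pp\{G\in K\}\ge1/2$. Given the sample, choose $H$ with $\|H\|_\F=\sqrt{2t}$ and $\langle H,D\rangle=\sqrt{2t}\|D\|_\F$. By the triangle inequality, $N\le\sqrt2R$ on $H+K$. Restricting the integral to $H+K$ and translating by $H$ gives
\[
Y\ge e^{\theta\langle H,D\rangle-t}\,\E_G\big[e^{\langle G,\theta D-H\rangle}\mathbf 1\{G\in K\}\big]
\ge\tfrac12\exp\Big(\frac{4t\|D\|_\F}{3R}-t\Big).
\]
In the last step, the symmetry of $K$ lets us replace the inner exponential by a hyperbolic cosine, which is at least $1$. Thus $\|D\|_\F>3R$ implies $Y>e^{3t}/2$. By Markov's inequality, this has probability at most $2e^{-t}$.
\end{proof}

\begin{lemma}\label{lem:lasso}
Let $y_i,x_{ik}\in\mathbb R^M$ be arbitrary vectors, put $x_{i0}=y_i-\sum_{k\ge1}B_k^*x_{ik}$, and let $\hat\Sigma_{kl}=n^{-1}\sum_ix_{ik}x_{il}^\top$. Suppose that $\mu>0$ and that, for all $k,l\ge1$,
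\[
\|\hat\Sigma_{0k}\|_\F\le\frac{\lambda_n}2,\qquad \|\hat\Sigma_{kl}-\Sigma_{kl}\|_\F\le\frac\mu{64s}.
\]
Then every solution of~\eqref{eq:lasso} satisfies $\|\hat B-B^*\|_\F\le2\sqrt s\,\lambda_n/\mu$.
\end{lemma}

\begin{proof}
Put $\Delta=\hat B-B^*$ and $q=n^{-1}\sum_i\|\sum_{k\ge1}\Delta_kx_{ik}\|^2$. The objective does not decrease when we move from $\hat B$ to $\hat B-\alpha\Delta$. Use the convexity of the penalty, divide by $\alpha$, and let $\alpha\downarrow0$. This gives
\begin{equation}\label{eq:basic}
0\le q\le\sum_k\langle\hat\Sigma_{0k},\Delta_k\rangle+\lambda_n\sum_k\big(\|B_k^*\|_\F-\|\hat B_k\|_\F\big)
\le\frac{\lambda_n}2\big(3\|\Delta\|_\Nb-\|\Delta\|_{\Nb^c}\big).
\end{equation}
Hence $\Delta$ lies in the cone in~\eqref{eq:mu}, and $\sum_k\|\Delta_k\|_\F\le4\|\Delta\|_\Nb\le4\sqrt s\|\Delta\|_\F$. It follows that
\[
q=\sum_{k,l\ge1}\tr(\Delta_k\hat\Sigma_{kl}\Delta_l^\top)
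\ge\mu\|\Delta\|_\F^2-\frac\mu{64s}\Big(\sum_k\|\Delta_k\|_\F\Big)^2\ge\frac34\mu\|\Delta\|_\F^2 .
\]
On the other hand, \eqref{eq:basic} gives $q\le\frac32\lambda_n\sqrt s\|\Delta\|_\F$. Comparing the two bounds proves the lemma.
\end{proof}

\end{document}
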